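\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Minimax Detection of a Signal in Colored Noise When the Noise-Only Sample Size Is Close to the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the detection of one complex Gaussian signal in $m$-dimensional Gaussian noise of arbitrary unknown covariance, from $p\ge m$ test samples and $n$ noise-only samples. We study the worst-case sum of the two error probabilities, minimized over all detectors, as $m\to\infty$ with $m/p\to\nu\in(0,1]$. Let $n=m$ and let $\gamma$ be the signal-to-noise ratio (SNR). For $1\ll\gamma\ll m$, where Roy's largest root has no power, the minimax error is asymptotic to an explicit multiple of $\gamma^{-1/8}(\ln\gamma)^{-1/2}$, and a ratio of two determinants attains the optimal receiver operating characteristic (ROC) with vanishing relative error. For $\gamma=m^b$ the error decays as a power of $m$, with exponent $b/8$ for $b\le1$, $(2b-1)^2/8$ for $1\le b\le3/2$, and $b-1$ for $b\ge3/2$. The largest root has the optimal exponent only in the last phase. We obtain the leading constants, except when $\gamma$ is of order $m$, and treat every fixed $n-m\ge0$. For $n<m$ we find the high-SNR limit of the minimax ROC exactly in finite dimensions. For fixed $m-n\ge1$ it gives an error floor of order $m^{-1/8}(\ln m)^{-1/2}$.
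\end{abstract}

\section{Introduction}

A receiver that operates in colored noise must learn the noise covariance from signal-free samples. In a large array such samples are scarce, and their number $n$ may be no larger than the dimension $m$. The usual detector whitens the $p$ test samples with the noise-only sample covariance matrix and thresholds the largest eigenvalue, which is Roy's largest root. Nadakuditi and Silverstein \cite{NS} located its phase transition for $\lim m/n<1$; see also \cite{WY,JN}. The critical SNR diverges as $m/n\to1$, and \cite{NS} poses the limits of detection with a singular noise-only sample covariance matrix as an open problem. A ridge-regularized largest root for that case is studied in \cite{Li}.

Chamain, Dharmawansa, Atapattu and Tellambura \cite{CDAT} derived the finite dimensional ROC of the largest root for complex data and singled out the case $n=m$. There the detector loses its power as $m$ and $p$ grow, unless the SNR $\gamma$ grows at least linearly in $m$ \cite{CDAT2}. This raises the question of how much of the loss is due to the detector, and how small the error can be made by any use of the data.

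The closest earlier result is due to Johnstone and Onatski \cite{JO}, who build on \cite{OMH}. For real data, $n\ge m$, and a fixed subcritical SNR, they show that the log-likelihood ratio of the eigenvalues is asymptotically a Gaussian log-determinant, and they obtain the power envelope of eigenvalue tests. They allow $m/n\to1$, so their work already indicates that the linear SNR scaling is not needed. It does not determine the rate at which the error vanishes when the SNR grows with $m$. Nor does it bound detectors that use more than the eigenvalues, since the Hunt--Stein theorem fails for the general linear group \cite{EG}.

In this paper we determine the minimax total error $\Err$ over all detectors, for one signal and complex Gaussian data with $p\ge m$ and $m/p\to\nu\in(0,1]$. Three regimes appear. First, if $n-m$ is fixed and $1\ll\gamma\ll m$, then
\[
\Err\sim\sqrt{\frac{8}{\pi\ln\gamma}}\left(\frac{2(1+\nu)}{\gamma}\right)^{1/8}.
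\]
Theorem~\ref{thm:mod} gives the corresponding ROC and also covers a range of growing $|n-m|$. Second, if $n-m\ge0$ is fixed and $m\ll\gamma\le m^{O(1)}$, Theorem~\ref{thm:high} gives the exact asymptotics of $\Err$. The largest root is now consistent, but the remaining eigenvalues reduce the error by a further power of $m$ until $\gamma$ reaches $m^{1+1/(2(n-m+1))}$. Third, if $n<m$, no SNR makes the error vanish at fixed dimensions, and Theorem~\ref{thm:floor} gives the limiting ROC exactly. When $n-m$ is fixed and $\gamma$ is of order $m$, we obtain the order of $\Err$ but not its constant.

The converse bounds use priors of the kind that Kiefer and Schwartz \cite{KS} introduced to prove admissibility. We show that they become least favorable after conditioning on the SNR. Since the errors tend to zero, we need a Gaussian approximation with small \emph{relative} error, valid arbitrarily close to the microscopic scale at the hard edge of the Jacobi ensemble. We derive it from the loop equation \cite{Joh}. The use of loop equations for bounds at the optimal scale follows \cite{BMP}, and their combination with Stein's method follows \cite{LLW}.

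We write $(\cdot)^\dagger$ for the Hermitian transpose and $\|\cdot\|_F$ for the Frobenius norm. The variable $\xi$ is real standard normal, with density $\varphi$ and tail $Q$, and $x_+=\max(x,0)$. For positive sequences, $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. The letter $A$ denotes an arbitrary fixed constant, and $C$ a constant independent of $m$. To \emph{tilt} a law by a positive function is to multiply it by that function and renormalize.

\section{Problem Formulation}

We observe independent vectors
\[
\mathbf x_1,\dots,\mathbf x_p\sim\mathcal{CN}_m(\mathbf0,\Sig+\rho\mathbf h\mathbf h^\dagger),\qquad
\mathbf n_1,\dots,\mathbf n_n\sim\mathcal{CN}_m(\mathbf0,\Sig),
\]
where $\Sig\succ0$ and $\mathbf h$ are unknown. The hypotheses are
\[
\mathcal H_0:\ \rho=0,\qquad\qquad \mathcal H_1:\ \rho\,\mathbf h^\dagger\Sig^{-1}\mathbf h\ge\gamma .
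\]
We call $\rho\,\mathbf h^\dagger\Sig^{-1}\mathbf h$ the SNR. A detector is any test, possibly randomized, based on all the samples. Its false alarm probability $P_F$ and miss probability $P_M$ are the suprema over $\mathcal H_0$ and $\mathcal H_1$, respectively. The minimax total error is
\[
\Err=\Err(\gamma)=\inf_{\text{detectors}}(P_F+P_M),
\]
which is nonincreasing in $\gamma$. Throughout, $p\ge m\ge2$, $n\ge1$, and
\[
N=n+p,\qquad\alpha=n-m,\qquad\beta=p-m .
\]
Note that $\alpha$ may be negative. All asymptotic statements refer to
\begin{equation}\label{eq:regime}
m\to\infty,\qquad m/p\to\nu\in(0,1],\qquad\alpha=o(m).
\end{equation}

Put $\W_1=\sum\mathbf x_j\mathbf x_j^\dagger$, $\W_2=\sum\mathbf n_j\mathbf n_j^\dagger$, $\W=\W_1+\W_2$ and $\Y=\W^{-1/2}\W_2\W^{-1/2}$. The law of the eigenvalues $y_1\le\dots\le y_m$ of $\Y$ depends on the parameters only through the SNR. For $n\ge m$ the largest eigenvalue of $\W_1\W_2^{-1}$ is $1/y_1-1$, so Roy's detector rejects $\mathcal H_0$ for small $y_1$. We denote its total error at the best threshold by $\Err_{\rm Roy}$. The \emph{determinant detector} with parameter $\epsilon>0$ rejects for large values of
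\begin{equation}\label{eq:X}
X=\ln\frac{\det\W}{\det(\W_2+\epsilon\W)}=-\sum_{j=1}^m\ln(\epsilon+y_j).
\end{equation}
Its false alarm rate does not depend on $\Sig$.

\section{Distribution of the Likelihood Ratio}

\subsection{Preliminaries}

\begin{defn}
For integers $d\ge1$ and $a\ge0$, the Jacobi law $\mathcal J_d(a)$ on $(0,1)^d$ has the density
\[
\frac1{\mathcal S_d(a)}\prod_{j}y_j^a(1-y_j)^\beta\prod_{i<j}(y_i-y_j)^2,\qquad
\mathcal S_d(a)=\prod_{j=1}^d\frac{j!\,\Gamma(a+j)\Gamma(\beta+j)}{\Gamma(a+\beta+d+j)} .
\]
For $a\ge1$ we associate with it the variable $Z=\prod_jy_j^{-1}/\E\prod_jy_j^{-1}$.
\end{defn}

The normalization is Selberg's integral. Under $\mathcal H_0$ the nonzero eigenvalues of $\Y$, in random order, follow $\mathcal J_{\min(m,n)}(|\alpha|)$. If all the samples are white, then $\Y$ is unitarily invariant and independent of $\W\sim\mathcal{CW}_m(N,\I)$. See \cite{For} for these facts. Comparing moments by means of Selberg's integral shows that under $\mathcal J_d(a)$
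\begin{equation}\label{eq:beta}
\prod_{j=1}^dy_j\overset{d}{=}\prod_{j=1}^d\mathrm{Beta}(a+j,\beta+d),
\end{equation}
with independent factors. We also use two facts on log-concave densities. They are closed under convolution, and if a sequence of them converges weakly to $\varphi$, then it converges uniformly \cite{CS}.

The next lemma is classical \cite{James,AD}. We include a proof that covers $n<m$.

\begin{lem}\label{lem:inv}
The likelihood ratio of $(y_1,\dots,y_m)$ at SNR $\gamma$ is
\begin{equation}\label{eq:L}
L=(1+\gamma)^n\,\E_{\mathbf v}\Big(1+\gamma\sum_j|v_j|^2y_j\Big)^{-N},
\end{equation}
where $\mathbf v$ is uniform on the unit sphere of $\mathbb C^m$. A detector that rejects for large values of a nonincreasing function of the $y_j$ has a miss probability that is nonincreasing in the SNR.
\end{lem}
\begin{IEEEproof}
By invariance we may give the test samples covariance $\I$, and the noise-only samples covariance $\mathbf C=(\I+\gamma\mathbf e\mathbf e^\dagger)^{-1}$ with $\|\mathbf e\|=1$. The density relative to white data is $(1+\gamma)^n\exp(-\gamma\mathbf e^\dagger\W_2\mathbf e)$. For white data and given eigenvalues, $\mathbf e^\dagger\W_2\mathbf e$ is distributed as $\sum|v_j|^2y_j$ times an independent $\mathrm{Gamma}(N)$ variable. This gives \eqref{eq:L}.

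Write $\W_2=\mathbf C^{1/2}\W_0\mathbf C^{1/2}$ with $\W_0$ white. Its eigenvalues are those of $\W_0^{1/2}\mathbf C\W_0^{1/2}$, so they are nonincreasing in $\gamma$. Since $\W_1$ is independent and unitarily invariant, we may replace $\W_2$ by the diagonal matrix of these eigenvalues. In this coupling the eigenvalues $y_j/(1-y_j)$ of $\W_1^{-1/2}\W_2\W_1^{-1/2}$ are nonincreasing in $\gamma$.
\end{IEEEproof}

Moment asymptotics such as the following are known for random determinants \cite{DHR}. For $a\ge1$ define
\begin{equation}\label{eq:Theta}
\sigma_a^2=\ln\frac{m}{(1+\nu)a},\qquad
\Theta_a(s)=\prod_{i>a}\frac{(i-1)^s\,\Gamma(i-s)}{\Gamma(i)}\Big(1-\frac1i\Big)^{s(s-1)/2}.
\end{equation}

\begin{lem}\label{lem:Z}
Let $1\le a=o(m)$ and $d\sim m$. Uniformly for $s\in[-\frac12,\frac32]$,
\[
\E Z^s\sim\Theta_a(s)\,e^{s(s-1)\sigma_a^2/2}.
\]
Under $\mathcal J_d(a)$ tilted by $Z^s$, the density of $\sigma_a^{-1}\ln Z-(s-\frac12)\sigma_a$ converges uniformly to $\varphi$, and its moments converge. Moreover, $\Theta_a\to1$ uniformly if $a\to\infty$.
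\end{lem}
\begin{IEEEproof}
Let $\chi_i(s)=(i-1)^s\Gamma(i-s)/\Gamma(i)$. By \eqref{eq:beta}, $\E Z^s=\prod_{i=a+1}^{a+d}\chi_i(s)/\chi_{i+\beta+d}(s)$. Stirling's formula gives $\ln\chi_i(s)=\frac{s(s-1)}2\ln\frac i{i-1}+O(i^{-2})$, uniformly for $i\ge2$ and $s\in[-1,\frac74]$. The logarithms telescope to $\sigma_a^2+o(1)$. This proves the first and last claims on this larger interval, and shows that the functions $\ln\Theta_a$ are bounded and equicontinuous. The tilted moment generating function of the standardized variable therefore converges to that of $\xi$. Its density is log-concave by \eqref{eq:beta}.
\end{IEEEproof}

Since $\min(1,e^{x})=e^{x/2}e^{-|x|/2}$, the case $s=\frac12$ gives, for all real $T$,
\begin{equation}\label{eq:half}
\E\min(1,Z)\sim2\,\Theta_a(\tfrac12)\,Q(\sigma_a/2),\qquad
\E\min(1,e^{-T}Z)\le C\sigma_a^{-1}e^{-T/2-\sigma_a^2/8}.
\end{equation}

\subsection{Finite Dimensional Analysis}

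We now construct priors under the two hypotheses, in the manner of \cite{KS}. Let $\PP_0$, with expectation $\E_0$, be the law of the data under $\mathcal H_0$ when $\Sig^{-1}=\I+\et\et^\dagger$ and $\et\in\mathbb C^m$ has density proportional to $(1+\|\et\|^2)^{-N}$.

For $\epsilon\ge0$ and $r>0$, let $\et$ be uniform on the sphere $\|\et\|^2=r$. Give the test samples the inverse covariance $\I+\epsilon\et\et^\dagger$, and the noise-only samples the inverse covariance $\I+(1+\epsilon)\et\et^\dagger$. This is a signal model with SNR $r/(1+\epsilon r)$. Let $\Lambda_{\epsilon,r}$ be the density of the resulting law of the data relative to $\PP_0$. A worst-case error is at least an average error, so every detector satisfies, for all $c>0$,
\begin{equation}\label{eq:converse}
P_M+cP_F\ge\E_0\min(c,\Lambda_{\epsilon,r})\qquad\text{if }\ \frac r{1+\epsilon r}\ge\gamma .
\end{equation}

\begin{lem}\label{lem:prior}
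Under $\PP_0$, the matrix $\Y$ has the same law as for white data and is independent of $\W\sim\mathcal{CW}_m(N-1,\I)$. We have
\begin{equation}\label{eq:L0}
\Lambda_{0,\gamma}=\frac{(N-m-1)!}{(N-1)!}(1+\gamma)^n\det\W\;\E_{\mathbf v}e^{-\gamma\mathbf v^\dagger\W_2\mathbf v}.
\end{equation}
For $\epsilon>0$, let $\pi(r)$ be the probability density proportional to $r^{m-1}(1+\epsilon r)^{-p}(1+(1+\epsilon)r)^{-n}$. Let $\hat\pi(r)$ be the density of $\|\et\|^2$ for $\et\sim\mathcal{CN}_m(\mathbf0,(\W_2+\epsilon\W)^{-1})$. Then
\begin{equation}\label{eq:mix}
\Lambda_\epsilon:=\int\Lambda_{\epsilon,r}\,\pi(r)\,dr=\frac{e^X}{\E_0e^X},\qquad
\Lambda_{\epsilon,r}=\Lambda_\epsilon\,\frac{\hat\pi(r)}{\pi(r)} .
\end{equation}
\end{lem}
\begin{IEEEproof}
Both priors are proper because $N>m$. The null prior cancels the factor $(1+\|\et\|^2)^N$ in the likelihood. Hence $\PP_0$ has density proportional to $e^{-\tr\W}\int e^{-\et^\dagger\W\et}d\et\propto e^{-\tr\W}/\det\W$. It is thus the white law tilted by $1/\det\W$, whose white mean is $(N-m-1)!/(N-1)!$. This proves the first claim and \eqref{eq:L0}.

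If $r$ has density $\pi$, the same cancellation makes the joint density of $\et$ and the data proportional to $\exp\{-\tr\W-\et^\dagger(\W_2+\epsilon\W)\et\}$. Integrating over $\et$ gives the first part of \eqref{eq:mix}. The posterior density of $r$ is $\hat\pi$, and Bayes' formula gives the second part.
\end{IEEEproof}

\subsection{Asymptotic Analysis at Moderate SNR}

Define
\begin{equation}\label{eq:par}
M=\frac{2m}\gamma-\alpha,\qquad\sigma^2=\ln\frac m{(1+\nu)M},\qquad
\epsilon=\frac{m-\alpha\gamma}{\gamma(N+p\gamma)} .
\end{equation}
In this subsection we assume
\begin{equation}\label{eq:modreg}
\gamma\to\infty,\qquad\gamma=o(m),\qquad-Am\le\alpha\gamma\le m/2 .
\end{equation}
Then $M\asymp m/\gamma\asymp m\sqrt\epsilon\to\infty$, $M=o(m)$ and $|\alpha|\le CM$. A \emph{weight} is a positive function $f$ on $\mathbb R$, possibly depending on $m$, such that $\ln f$ is Lipschitz with a constant independent of $m$. We write $\PP_f$ and $\E_f$ for $\PP_0$ tilted by $f(X)$.

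For $z>0$ put $\zeta=z(1+z)$, $G(z)=\sum_{j=1}^m(z+y_j)^{-1}$ and
\[
\Pi_z(G)=\zeta G^2+\big(\alpha+(N-2m)z\big)G-m(N-m).
\]
Let $\bar G(z)$ be the positive root of $\Pi_z$ and let $R(z)=\Pi_z'(\bar G)$. Thus
\begin{equation}\label{eq:R}
R^2=\big(\alpha+(N-2m)z\big)^2+4m(N-m)\zeta,\qquad2\zeta\bar G=R-\alpha-(N-2m)z .
\end{equation}
For $z\ge\epsilon/2$ the middle coefficient of $\Pi_z$ is $O(m\sqrt\zeta)$, so $\bar G\asymp m/\sqrt\zeta$ and $R\asymp m\sqrt\zeta$. Substitution in $\Pi_\epsilon$, together with $R=\zeta\bar G+m(N-m)/\bar G$, shows that
\begin{equation}\label{eq:ateps}
\bar G(\epsilon)=\frac{\gamma(N+p\gamma)}{1+\gamma},\qquad R(\epsilon)\sim M .
\end{equation}

\begin{lem}\label{lem:var}
Let $D(z)=\zeta\,(G(z)-\bar G(z))$. For every weight $f$ and all large $m$, $\sup_{z\ge\epsilon/2}\E_fD(z)^2\le C$.
\end{lem}
\begin{IEEEproof}
The function $v(y)=y(1-y)/(z+y)=1+z-y-\zeta/(z+y)$ vanishes at $0$ and $1$. Let $F$ be a Lipschitz function of the nonzero eigenvalues. Integration by parts against their Jacobi density shows that $-\E_0\sum_jv(y_j)\partial_jF$ is the expectation of $F$ times
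\[
\sum_{i,j}\frac{v(y_i)-v(y_j)}{y_i-y_j}+\sum_jv(y_j)\Big(\frac{|\alpha|}{y_j}-\frac\beta{1-y_j}\Big).
\]
Here the sums run over the $d=\min(m,n)$ nonzero eigenvalues, and the diagonal terms are $v'(y_j)$. With $G_0=G-(m-d)/z$, this expression equals $\zeta G_0^2+(|\alpha|+(|\alpha|+\beta)z)G_0-d(d+|\alpha|+\beta)$, which is $\Pi_z(G)$ for either sign of $\alpha$. We obtain the loop equation
\begin{equation}\label{eq:loop}
\E_0[F\,\Pi_z(G)]=-\E_0\sum_jv(y_j)\,\partial_jF .
\end{equation}

Let $U(z)=\sum_jv(y_j)/(\epsilon+y_j)$. Then $0\le U\le G$ and $\zeta\sum_jv(y_j)(z+y_j)^{-2}\le G$. Taking $F=f(X)D$ in \eqref{eq:loop} gives $\E_f[D\,\Pi_z(G)]\le\E_f[(1+C|D|)G]$. On the other hand,
\[
\zeta\,\Pi_z(G)=D\,\big(\zeta G+m(N-m)/\bar G\big),
\]
and the last factor is at least $m\sqrt\zeta/C$ because $G>0$. Therefore
\[
m\sqrt\zeta\;\E_fD^2\le C\,\E_f\big[(1+|D|)(m\sqrt\zeta+|D|)\big].
\]
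Since $m\sqrt\zeta\ge M/C\to\infty$, the claim follows.
\end{IEEEproof}

This bound holds under every weight, which allows us to control rare events.

\begin{lem}\label{lem:gauss}
There are deterministic $\mu$ and $\hat\sigma^2=\sigma^2+o(1)$ such that, for every positive $f$ with $|f'|,|f''|\le Af$,
\begin{equation}\label{eq:mult}
\E_0f(X)=\Big(1+O\Big(\frac{\ln M}M\Big)\Big)\,\E f(\mu+\hat\sigma\xi).
\end{equation}
If $-A\le x\le\sigma+A$ and $x_0=\mu+\hat\sigma x$, then
\begin{equation}\label{eq:tails}
\PP_0(X>x_0)\sim Q(x),\qquad\E_0[\Lambda_\epsilon;X\le x_0]\sim Q(\sigma-x).
\end{equation}
\end{lem}
\begin{IEEEproof}
Both $G$ and $\bar G$ are $m/z+O(z^{-2})$ as $z\to\infty$. Hence $X-\mu=\int_\epsilon^\infty D\,dz/\zeta$ for a deterministic $\mu$. Partial fractions and \eqref{eq:R} give
\[
U(z)=\bar U(z)+\frac{D(z)-D(\epsilon)}{z-\epsilon},\qquad
\bar U(z)=\frac12\Big(\frac{R(z)-R(\epsilon)}{z-\epsilon}-N\Big).
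\]
We set $\hat\sigma^2=\int_\epsilon^\infty\bar U\,dz/R$.

To evaluate this integral, write $R^2=N^2(z+y_-)(z+y_+)$, where $0\le y_-\to0$ and $y_+\to4\nu/(1+\nu)^2$. Substitute $z=-\frac{y_++y_-}2+\frac{y_+-y_-}4(\theta+\theta^{-1})$ with $0<\theta<1$, and let $\theta_0$ correspond to $z=\epsilon$. Then
\[
R=N\,\frac{y_+-y_-}4\,(\theta^{-1}-\theta),\qquad\frac{dz}R=-\frac{d\theta}{N\theta},\qquad\bar U=\frac{N\theta\theta_0}{1-\theta\theta_0}.
\]
Thus $\hat\sigma^2=-\ln(1-\theta_0^2)$. By \eqref{eq:ateps}, $\theta_0^{-1}-\theta_0\sim(1+\nu)M/m\to0$, so $\hat\sigma^2=\sigma^2+o(1)$.

Let $f$ be a weight and let $|g|,|g'|\le f$. Apply \eqref{eq:loop} to $F=g(X)$, use $\zeta\,\Pi_z(G)=RD+D^2$, divide by $R$ and integrate over $z$. The result is
\[
\E_0\big[(X-\mu)g(X)-\hat\sigma^2g'(X)\big]
=\int_\epsilon^\infty\E_0\Big[g'(X)(U-\bar U)-g(X)\frac{D^2}\zeta\Big]\frac{dz}R .
\]
We have $\int_\epsilon^\infty dz/(\zeta R)\le C/M$. For $z\le\epsilon+\epsilon/M$ we use $\E_fU+|\bar U|\le CM/\epsilon$, and for larger $z$ we use $\E_f|U-\bar U|\le C/(z-\epsilon)$. Both bounds follow from Lemma~\ref{lem:var} and \eqref{eq:R}. Consequently,
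\begin{equation}\label{eq:stein}
\big|\E_0[(X-\mu)g(X)-\hat\sigma^2g'(X)]\big|\le C\,\frac{\ln M}M\,\E_0f(X).
\end{equation}

Now let $f$ be as in \eqref{eq:mult}, and put $f_t(u)=\E f(\mu+\sqrt t\,(u-\mu)+\sqrt{1-t}\,\hat\sigma\xi)$ for $0\le t\le1$. Then $|f_t'|,|f_t''|\le A\sqrt t\,f_t$ and $2t\,\partial_tf_t=(u-\mu)f_t'-\hat\sigma^2f_t''$. Applying \eqref{eq:stein} with the weight $f_t$ and $g=f_t'/(A\sqrt t)$ gives $|\partial_t\ln\E_0f_t(X)|\le C\ln M/(M\sqrt t)$. Integration over $t$ proves \eqref{eq:mult}.

For \eqref{eq:tails}, fix a large $B$ and let $\psi(u)=(1+e^{-B(u-x_0)})^{-1}$ and $h=B^{-1/2}$. Then
\[
\psi(u-h)-2e^{-\sqrt B}\psi(u)\le\mathbf1\{u>x_0\}\le(1+e^{-\sqrt B})\psi(u+h).
\]
Formula \eqref{eq:mult} applies to the three translates of $\psi$. Their Gaussian expectations are tails of $\mu+\hat\sigma\xi$, smoothed by a logistic variable of scale $1/B$. The logarithm of this tail is concave, with slope $O(1)$ within unit distance of $x_0$. Hence the three expectations, divided by $Q(x)$, tend to $1$ as $B\to\infty$, uniformly in $m$. This proves the first relation. Reflect the inequalities about $x_0$ and multiply them by $e^u$. The same argument gives $\E_0[e^X;X\le x_0]\sim e^{\mu+\hat\sigma^2/2}Q(\hat\sigma-x)$. Finally, $\E_0e^X\sim e^{\mu+\hat\sigma^2/2}$ and $\hat\sigma-\sigma=o(1/\sigma)$.
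\end{IEEEproof}

The ratio $\Lambda_\epsilon$ belongs to a prior with a random SNR. We next show that fixing the SNR changes it by a factor tending to one, again under every weight. Put
\[
q=N-m-1,\qquad V=-\epsilon^2\bar G'(\epsilon),\qquad r_\tau=\frac\gamma{1-\epsilon\gamma}+\frac{\tau\sqrt V}{q\epsilon}.
\]
The SNR corresponding to $r_0$ is exactly $\gamma$, and $r_0=\bar G(\epsilon)/(q+1)$ by \eqref{eq:ateps}. Implicit differentiation gives $R\bar G'=-(1+2z)\bar G^2-(N-2m)\bar G$. It follows that $V\asymp M$ and that $|\bar G''|\le CM/\epsilon^3$ on $[\epsilon/2,2\epsilon]$.

\begin{lem}\label{lem:cond}
For every weight $f$ and every fixed $\tau$, $\Lambda_{\epsilon,r_\tau}/\Lambda_\epsilon\to1$ in $\PP_f$-probability. If $r=r_\tau$ has density $\pi$, then the density of $\tau$ converges to $\varphi$ locally uniformly.
\end{lem}
\begin{IEEEproof}
We work under $\PP_f$. Let $\K=\epsilon(\Y+\epsilon\I)^{-1}\preceq\I$. Lemma~\ref{lem:var} gives $\tr\K=q\epsilon r_0+O_P(1)$, where $q\epsilon r_0\asymp M$. Since $G$ is convex, $G'(\epsilon)$ lies between the difference quotients with steps $\pm\epsilon/\sqrt M$. Hence $\tr\K^2=-\epsilon^2G'(\epsilon)=V+O_P(\sqrt M)$.

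Under $\hat\pi$, the variable $q\epsilon r$ is a sum of independent exponential variables whose means are the eigenvalues of $\tilde\K=q\K^{1/2}\W^{-1}\K^{1/2}$. The matrix $\W\sim\mathcal{CW}_m(N-1,\I)$ is still independent of $\K$. Its inverse has the moments \cite{MK}
\[
\E\W^{-1}=\I/q,\qquad\E(\W^{-1})_{ij}(\W^{-1})_{kl}=\frac{\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}/q}{q^2-1}.
\]
Conditionally on $\K$, therefore,
\[
\E(\tr\tilde\K-\tr\K)^2=\frac{(\tr\K)^2+q\tr\K^2}{q^2-1},\qquad
\E\|\tilde\K-\K\|_F^2=\frac{\tr\K^2+q(\tr\K)^2}{q^2-1}.
\]
Both are $o_P(M)$, since $M=o(m)$ and $q\asymp m$. Thus the sum of exponentials has mean $q\epsilon r_0+o_P(\sqrt V)$ and variance $V(1+o_P(1))$, and the largest of the individual means is $o_P(\sqrt V)$. By Lyapunov's theorem and log-concavity, the posterior density of $\tau$ converges uniformly to $\varphi$, in probability.

For $f(u)=e^u$ the posterior averages to the prior, by \eqref{eq:mix}. So $\tau$ is also asymptotically standard normal under $\pi$. The same holds for $\kappa\ln(r/r_0)=\kappa\ln(1+\tau/\kappa)$, where $\kappa=q\epsilon r_0/\sqrt V\to\infty$. Under $\pi$ the density of $\ln r$ is log-concave, which gives the second claim. The first now follows from \eqref{eq:mix}.
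\end{IEEEproof}

\subsection{Asymptotic Analysis at High SNR}

In this subsection we assume
\begin{equation}\label{eq:highreg}
\alpha\ge0\text{ is fixed},\qquad\gamma/m\to\infty,\qquad\gamma\le m^A .
\end{equation}
Put
\begin{equation}\label{eq:omega}
\omega=(\alpha+1)!\,(\gamma/m)^{\alpha+1},\qquad T=p\gamma y_1,\qquad
\vartheta=(1-y_1)^\beta\prod_{j\ge2}(1-y_1/y_j)_+^2 .
\end{equation}
Let $\mathbf y'$ consist of $y_2,\dots,y_m$ in random order, and let $Z=Z(\mathbf y')$ be the variable associated with $\mathcal J=\mathcal J_{m-1}(\alpha+2)$. We have
\[
\frac{m\,\mathcal S_{m-1}(\alpha+2)}{\mathcal S_m(\alpha)}=\frac{n!\,(p+\alpha)!}{(m-1)!\,(p-1)!\,\alpha!\,(\alpha+1)!}\sim\frac{(mp)^{\alpha+1}}{\alpha!\,(\alpha+1)!}.
\]
Up to a constant factor $1+o(1)$, the null law of $(T,\mathbf y')$ is therefore
\begin{equation}\label{eq:ref}
\vartheta\cdot\frac{T^\alpha\,dT}{\alpha!\,\omega}\,\mathcal J(d\mathbf y').
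\end{equation}

\begin{lem}\label{lem:high}
(a) Uniformly in the eigenvalues, $\vartheta\le1$ and $\vartheta L\le(1+o(1))\,\omega(1+T/p)^{-p}Z$.

(b) Let $0<T\le\ln\omega$ be any deterministic sequence. Draw $\mathbf y'$ from $\mathcal J$ tilted by $f(\ln Z)$, where $0\le(\ln f)'\le1$. Draw $\W$ and the eigenvectors of $\Y$ independently, as under $\PP_0$. Then $\vartheta\to1$ in probability and $\Lambda_{0,\gamma}\ge(1-o_P(1))\,\omega e^{-T}Z$.
\end{lem}
\begin{IEEEproof}
Let $c_0=(1+\gamma)^n\gamma^{1-m}(m-1)!\,(N-m)!/(N-1)!$. By \eqref{eq:beta}, the $\mathcal J$-mean of $\prod_{j\ge2}y_j^{-1}$ is $(N-1)!\,(\alpha+1)!/((N-m)!\,n!)$. Hence
\[
c_0\prod_{j\ge2}y_j^{-1}=(1+o(1))\,\omega Z .
\]
The vector $(|v_2|^2,\dots,|v_m|^2)$ has the constant density $(m-1)!$ on the simplex. In \eqref{eq:L}, write $\sum_j|v_j|^2y_j=y_1+\sum_{j\ge2}|v_j|^2(y_j-y_1)$ and extend the integral to the positive orthant. This gives
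\[
L\le c_0\,(1+\gamma y_1)^{-(N-m+1)}\prod_{j\ge2}(y_j-y_1)^{-1},
\]
and (a) follows.

For (b), let $H=\sum_{j\ge2}1/y_j$. Integration by parts as in Lemma~\ref{lem:var}, now with $v(y)=1-y$, gives under the tilted law
\[
\E\big[\big(\alpha+2-(\ln f)'(\ln Z)\big)(H-m+1)\big]=(m-1)(p-1).
\]
So $\E H\le mp$, and $1-\vartheta\le\beta y_1+2y_1H=O_P(Tm/\gamma)=o_P(1)$. In particular, $y_1$ is the smallest eigenvalue with probability tending to one.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\W_2$. In its eigenbasis, $\mathbf v^\dagger\W_2\mathbf v\le\lambda_1+\sum_{j\ge2}\lambda_j|v_j|^2$. With independent unit exponentials $E_j$, it follows that
\[
\E_{\mathbf v}e^{-\gamma\mathbf v^\dagger\W_2\mathbf v}\ge\frac{(m-1)!\,e^{-\gamma\lambda_1}}{\prod_{j\ge2}\gamma\lambda_j}\,\Pr\Big(\sum_{j\ge2}\frac{E_j}{\gamma\lambda_j}\le1\Big).
\]
Markov's inequality, \eqref{eq:L0} and $\det\W_2=\det\W\prod_jy_j$ now give
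\begin{equation}\label{eq:low}
\Lambda_{0,\gamma}\ge c_0\prod_{j\ge2}y_j^{-1}\cdot\frac{\lambda_1e^{-\gamma\lambda_1}}{(N-m)y_1}\Big(1-\frac1\gamma\sum_{j\ge2}\frac1{\lambda_j}\Big).
\end{equation}
Let $\mathbf e$ be the unit eigenvector of $\Y$ for $y_1$. Then $\W_2^{-1}=y_1^{-1}\W^{-1/2}\mathbf e\mathbf e^\dagger\W^{-1/2}+\mathbf B$, where $\mathbf B\succeq0$ and $\E[\tr\mathbf B\mid\Y]=H/(N-m-1)$. Hence $\tr\mathbf B=O_P(m)$, and
\[
\sum_{j\ge2}\frac1{\lambda_j}=O_P(m),\qquad\frac1{\lambda_1}=\frac{\mathbf e^\dagger\W^{-1}\mathbf e}{y_1}+O_P(m).
\]
Since $1/\mathbf e^\dagger\W^{-1}\mathbf e$ is $\mathrm{Gamma}(N-m)$, we obtain $\lambda_1/(py_1)=1+O_P(m^{-1/2}+Tm/\gamma)$. By \eqref{eq:highreg}, both $T/\sqrt m$ and $T^2m/\gamma$ tend to zero. Thus $\gamma\lambda_1=T+o_P(1)$, and \eqref{eq:low} proves (b).
\end{IEEEproof}

\section{ROC and Error Probability of the Optimal Detector}

We begin with an exact result for a singular noise-only sample covariance matrix.

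\begin{thm}\label{thm:floor}
Let $1\le n<m\le p$ and $k=m-n$. For $i=0,1$, let $F_i$ be the distribution function of the product $\prod_{j=1}^n\mathrm{Beta}(k+j-i,\,p-k)$ of independent variables. For every $\gamma>0$, every $u\in(0,1)$ and every detector,
\[
P_F\le F_0(u)\quad\Longrightarrow\quad P_M\ge1-F_1(u).
\]
The detector that rejects when the product of the nonzero $y_j$ is below $u$ has $P_F=F_0(u)$, and its $P_M$ decreases to $1-F_1(u)$ as $\gamma\to\infty$. Under \eqref{eq:regime}, the error floor satisfies
\[
\inf_\gamma\Err(\gamma)\sim2\,\Theta_k(\tfrac12)\,Q(\sigma_k/2)\asymp\frac{(k/m)^{1/8}}{\sqrt{\ln(m/k)}} .
\]
\end{thm}
\begin{IEEEproof}
Let $Z$ be associated with $\mathcal J_n(k)$, the null law of the nonzero eigenvalues. Fix the dimensions and let $\epsilon\to0$. By monotone convergence, $\Lambda_\epsilon\to Z$ in $L^1(\PP_0)$. Under $\pi$, the variable $w=\epsilon r$ has density proportional to $w^{m-1}(\epsilon+(1+\epsilon)w)^{-n}(1+w)^{-p}$. This increases to the integrable function $w^{k-1}(1+w)^{-p}$. So the SNR $w/(\epsilon(1+w))$ tends to infinity in probability. Averaging the errors over the two priors gives
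\begin{equation}\label{eq:floor}
P_M+cP_F\ge\lim_{\epsilon\to0}\big(\E_0\min(c,\Lambda_\epsilon)-\pi\{\mathrm{SNR}<\gamma\}\big)=\E_0\min(c,Z).
\end{equation}
Tilting $\mathcal J_n(k)$ by $Z$ gives $\mathcal J_n(k-1)$. Let $c$ be the value of $Z$ when the product equals $u$. By \eqref{eq:beta}, the right side of \eqref{eq:floor} is then $1-F_1(u)+cF_0(u)$. This proves the implication.

By Lemma~\ref{lem:inv}, the miss probability of the stated detector decreases to a limit as the SNR grows. Averaging over $\pi$ identifies the limit as $\lim_{\epsilon\to0}\E_0[\Lambda_\epsilon;Z\le c]=1-F_1(u)$. In particular, $\inf_\gamma\Err=\E_0\min(1,Z)$, and \eqref{eq:half} completes the proof.
\end{IEEEproof}

The next theorem gives the minimax ROC, in relative terms, over the whole range in which neither error probability tends to one. For fixed $\alpha$ its hypotheses reduce to $1\ll\gamma\ll m$.

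\begin{thm}\label{thm:mod}
Assume \eqref{eq:regime}, $\gamma\to\infty$, $\alpha\gamma\le m/2$ and $M\to\infty$, with $M$ and $\sigma$ as in \eqref{eq:par}. Let $-A\le x\le\sigma+A$.

(a) A determinant detector achieves $P_F\sim Q(x)$ and $P_M\le(1+o(1))Q(\sigma-x)$. If $|\alpha|\gamma=O(m)$, its parameter $\epsilon$ can be taken from \eqref{eq:par}.

(b) Every sequence of detectors satisfies
\[
\max\Big\{\frac{P_F}{Q(x)},\frac{P_M}{Q(\sigma-x)}\Big\}\ge1-o(1).
\]

(c) The minimax total error is
\[
\Err\sim2Q(\sigma/2)\sim\sqrt{\frac8{\pi\sigma^2}}\left[(1+\nu)\Big(\frac2\gamma+\frac{m-n}m\Big)\right]^{1/8}.
\]
\end{thm}
\begin{IEEEproof}
Let $c=e^{\sigma x-\sigma^2/2}$. We prove (a) and, for all detectors,
\begin{equation}\label{eq:weighted}
P_M+cP_F\ge(1-o(1))\big(Q(\sigma-x)+cQ(x)\big).
\end{equation}
This implies (b), and the choice $x=\sigma/2$ gives (c). By passing to subsequences, we may assume that $\alpha\gamma/m$ is bounded or tends to $-\infty$.

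In the first case \eqref{eq:modreg} holds. Apply Lemma~\ref{lem:cond} with the weight defined by $f(X)=\min(c,\Lambda_\epsilon)$. Together with \eqref{eq:converse}, it gives
\[
P_M+cP_F\ge\E_0\big[\min(c,\Lambda_\epsilon)\min(1,\Lambda_{\epsilon,r_0}/\Lambda_\epsilon)\big]=(1-o(1))\,\E_0\min(c,\Lambda_\epsilon).
\]
At $X=x_0$ we have $\Lambda_\epsilon\sim c$. Hence \eqref{eq:tails} yields \eqref{eq:weighted}.

The detector $\{X>x_0\}$ has $P_F\sim Q(x)$. Let $P(\tau)=\E_0[\Lambda_{\epsilon,r_\tau};X\le x_0]$. By Lemma~\ref{lem:inv}, $P(\tau)$ is nonincreasing and $P_M=P(0)$. Its average under $\pi$ is $\bar P=\E_0[\Lambda_\epsilon;X\le x_0]\sim Q(\sigma-x)$. Take $f(u)=e^u/(1+e^{B(u-x_0)})$ with $B$ large and fixed. By the last step of the proof of Lemma~\ref{lem:gauss}, the probability measure $\bar P^{-1}\Lambda_\epsilon\mathbf1\{X\le x_0\}\PP_0$ has a bounded density relative to $\PP_f$. Lemma~\ref{lem:cond} therefore gives $\liminf P(\tau)/\bar P\ge1$ for each fixed $\tau$. Splitting the average at $\tau=0$ and using Fatou's lemma on $\tau>0$, we obtain
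\[
\bar P\ge\big(\tfrac12-o(1)\big)P(0)+\big(\tfrac12-o(1)\big)\bar P .
\]
Thus $P_M\le(1+o(1))\bar P$, which proves (a).

In the second case $k=m-n\sim M\to\infty$ and $\sigma^2=\sigma_k^2+o(1)$. We use \eqref{eq:floor}. Lemma~\ref{lem:Z} with $s=\frac12+u/\sigma_k^2$ shows that the density of $\ln Z$ at $u$ is asymptotic to the $\mathcal N(-\sigma^2/2,\sigma^2)$ density, uniformly for $|u|\le\sigma_k^2$. For that normal law, $\E\min(c,Z)$ equals $Q(\sigma-x)+cQ(x)\ge(1+c)Q(\sigma+A)$. For both laws the range $|u|>\sigma_k^2$ contributes $O((1+c)e^{-9\sigma^2/8})$, by the moments of orders $-\frac12$ and $\frac32$. This proves \eqref{eq:weighted}.

For (a), fix $B\ge1$ and apply the first case at the smaller SNR $Bm/k$. This lowers $\sigma^2$ by $\ln(1+2/B)+o(1)$, so it increases $Q(\sigma-x)$ by a factor of at most $e^{C/B}+o(1)$. It remains to let $B\to\infty$ sufficiently slowly.
\end{IEEEproof}

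\begin{rk}
For $n=m$, the distribution function found in \cite{CDAT} reads $\Pr(y_1>u)=(1-u)^{mp}(1+\gamma u)^{-p}$. Hence $\Err_{\rm Roy}\ge1-\sup_u p\gamma u\,e^{-mpu}\ge1-\gamma/m$. Throughout the range $1\ll\gamma\ll m$, in which $\Err\to0$, the largest root is asymptotically no better than guessing.
\end{rk}

At a fixed false alarm level, the optimal exponent can be reached without knowing the SNR.

\begin{cor}\label{cor:blind}
Fix $\alpha$ and a level $\delta\in(0,1)$. There is a detector, not depending on $\gamma$, with $P_F\le\delta$ and $P_M=\gamma^{-1/2+o(1)}$ whenever $1\ll\gamma\ll m$. In this range every detector with $P_F\le\delta$ has $P_M\ge\gamma^{-1/2-o(1)}$.
\end{cor}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:mod}(b) with $x=Q^{-1}(\delta)-1$. For each integer $j\ge1$ with $e^j\le m/(2|\alpha|+2)$, run the determinant detector tuned to the SNR $e^j$ at the exact level $\delta_j=\delta/(j(j+1))$. Reject if any of them rejects. Then $P_F\le\delta$. For $j=\lfloor\ln\gamma\rfloor$, apply Theorem~\ref{thm:mod}(a) with $Q(x)=\delta_j/2$. Here $\sigma^2=\ln\gamma+O(1)$ and $x=O(\sqrt{\ln j})=o(\sigma)$, which gives the upper bound.
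\end{IEEEproof}

We turn to the range in which the largest root separates from the other eigenvalues.

\begin{thm}\label{thm:high}
Assume \eqref{eq:regime} and \eqref{eq:highreg}. Let $a=\alpha+2$ and $s=\frac12-\sigma_a^{-2}\ln\omega$, with $\sigma_a$, $\Theta_a$ and $\omega$ as in \eqref{eq:Theta} and \eqref{eq:omega}. Then
\begin{equation}\label{eq:high}
\Err\sim\frac{\Theta_a(s_+)}{1-s_+}\cdot\frac{\E\big(\sigma_a\xi-s\sigma_a^2\big)_+^{\alpha+1}}{(\alpha+1)!\,\omega},
\qquad\qquad
\Err_{\rm Roy}\sim\frac{(\ln\omega)^{\alpha+1}}{(\alpha+1)!\,\omega}.
\end{equation}
The detector $\{L>1\}$ attains $\Err$ asymptotically.
\end{thm}
\begin{IEEEproof}
Define
\[
\Psi(u)=\int_0^\infty\frac{T^\alpha}{\alpha!}\min(1,e^{u-T})\,dT,\qquad J=\E_{\mathcal J}\Psi(\ln\omega+\ln Z).
\]
We first show that $J/\omega$ is asymptotic to the first expression in \eqref{eq:high}. By passing to subsequences, we may assume that $s\sigma_a\to\infty$ or that $s\sigma_a$ is bounded above.

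Suppose that $s\sigma_a\to\infty$. The function $e^{-su}\Psi(u)$ has integral $s^{-\alpha-2}(1-s)^{-1}$, and its mass lies on the scale $1/s=o(\sigma_a)$. Under the tilt $Z^s$, the density of $\sigma_a^{-1}\ln(\omega Z)$ converges uniformly to $\varphi$. Also $\omega^s\E Z^s\sim\Theta_a(s)e^{-s^2\sigma_a^2/2}$. Therefore
\begin{equation}\label{eq:J}
J\sim\frac{\Theta_a(s)\,\varphi(s\sigma_a)}{\sigma_a\,s^{\alpha+2}(1-s)} .
\end{equation}
This agrees with \eqref{eq:high}, because $\E(\xi-u)_+^{\alpha+1}\sim(\alpha+1)!\,\varphi(u)/u^{\alpha+2}$ as $u\to\infty$. If $s\sigma_a$ is bounded above, then $s_+\to0$ and $\Theta_a(s_+)\to1$. The claim then follows from $\Psi(u)=u_+^{\alpha+1}/(\alpha+1)!+O(1+u_+^\alpha)$ and the untilted case of Lemma~\ref{lem:Z}.

For the upper bound on $\Err$, Lemma~\ref{lem:inv} shows that $\{L>1\}$ has total error $\E_0\min(1,L)$. We use \eqref{eq:ref} and Lemma~\ref{lem:high}(a). For $T\le m^{1/4}$ we have $(1+T/p)^{-p}\sim e^{-T}$, so this range contributes at most $(1+o(1))J/\omega$. The rest contributes at most $C\int_{m^{1/4}}^\infty T^\alpha(1+T/p)^{-p}dT$. This is smaller than every power of $m$, and hence negligible.

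For the lower bound, use \eqref{eq:converse} with $\epsilon=0$ and $r=\gamma$. For each $T\le\ln\omega$, apply Lemma~\ref{lem:high}(b) with $f(\ln Z)=\min(1,\omega e^{-T}Z)$. As the lemma holds for every sequence $T$, it holds uniformly, and
\[
\Err\ge\frac{1-o(1)}\omega\int_0^{\ln\omega}\frac{T^\alpha}{\alpha!}\,\E_{\mathcal J}\min(1,\omega e^{-T}Z)\,dT .
\]
By \eqref{eq:half}, the part of $J$ omitted here is at most $C(\ln\omega)^\alpha\sigma_a^{-1}e^{-\sigma_a^2/8}$. If $s\sigma_a\to\infty$, then $s^2\sigma_a^2/2\le\sigma_a^2/8-\frac14\ln\omega$, so this is $o(J)$ by \eqref{eq:J}. Otherwise $J$ is bounded below, and the omitted part is again $o(J)$. Thus $\Err\sim J/\omega$.

For Roy's detector, apply Lemma~\ref{lem:high}(b) with $f=1$ and with $f(u)=e^u$. On $(0,\ln\omega]$, the density of $T$ is then at least $(1-o(1))T^\alpha/(\alpha!\,\omega)$, both under $\mathcal H_0$ and at SNR $\gamma$. Integration gives the lower bound on $\Err_{\rm Roy}$. By \eqref{eq:ref} and Lemma~\ref{lem:high}(a), the detector $\{T<\ln\omega\}$ has $P_F\le(1+o(1))(\ln\omega)^{\alpha+1}/((\alpha+1)!\,\omega)$ and $P_M=O((\ln\omega)^\alpha/\omega)$.
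\end{IEEEproof}

Together, the three theorems give the error exponent at every polynomial SNR.

\begin{cor}\label{cor:phase}
Fix $\alpha\in\mathbb Z$. If $\gamma\asymp m$, or if $\alpha<0$ and $\gamma\ge m/A$, then $\Err\asymp m^{-1/8}(\ln m)^{-1/2}$. Let $\gamma=m^b$ with $b>0$ fixed, and put $t=(\alpha+1)_+(b-1)_+$. Then
\[
\lim_{m\to\infty}\frac{-\ln\Err}{\ln m}=
\begin{cases}
b/8,&b\le1,\\
(1+2t)^2/8,&b\ge1,\ t\le\frac12,\\
t,&t\ge\frac12 .
\end{cases}
\]
For $\alpha\ge0$ the exponent of Roy's detector is $t$. It is optimal if and only if $b\ge1+\frac1{2(\alpha+1)}$. For $t>\frac12$,
\[
\frac{\Err_{\rm Roy}}\Err\to\Big(\frac{2t}{2t-1}\Big)^{\alpha+1}.
\]
\end{cor}
\begin{IEEEproof}
Let $e_m=m^{-1/8}(\ln m)^{-1/2}$ and let $B\to\infty$ with $B\le\ln m$. In the ranges of the first claim, monotonicity and Theorem~\ref{thm:mod} give $\Err\le\Err(m/B)\le CB^{1/8}e_m$. For $\alpha<0$, Theorem~\ref{thm:floor} gives $\Err\ge e_m/C$. For $\alpha\ge0$, \eqref{eq:J} gives $\Err\ge\Err(Bm)\ge B^{-\alpha-1}e_m/C$. Since $B$ may diverge arbitrarily slowly, $\Err\asymp e_m$.

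The remaining exponents of $\Err$, and the limit of the ratio, follow from Theorems~\ref{thm:mod} and~\ref{thm:high}, where $s\to\frac12-t$. Theorem~\ref{thm:high} also gives the exponent of $\Err_{\rm Roy}$ for $b>1$. Monotonicity in $\gamma$ extends it to $b\le1$.
\end{IEEEproof}

\section{Conclusion}

We have determined the minimax error for detecting one complex Gaussian signal in unknown colored Gaussian noise, when $n$ is close to $m$ and $p\ge m$ is proportional to $m$. At $n=m$, the need for an SNR of order $m$ is a property of the largest root. A determinant detector already has an error of order $\gamma^{-1/8}(\ln\gamma)^{-1/2}$ for $1\ll\gamma\ll m$, and no detector does asymptotically better. The largest root reaches the optimal exponent only at $\gamma=m^{3/2}$. A bounded change in the number of noise-only samples has no first-order effect when $1\ll\gamma\ll m$. When $\gamma\gg m$ every sample matters: each additional one raises the exponent, and a single missing one creates an error floor. The leading constant for $\gamma\asymp m$ and the range $n-m\to\infty$ with $(n-m)\gamma>m/2$ are not covered by our results.

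\end{document}
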